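\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}

\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gain}{\operatorname{Gain}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{\bf On characterizing quantum correlated equilibria\\ by a single perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum correlated equilibrium of a finite strategic game is a shared state from which no player can profit by a local operation before it is measured in the computational basis. Wei and Zhang proved that a state is such an equilibrium exactly when certain matrices, which for a general state are not even Hermitian, are negative semidefinite. The earlier proofs of necessity known to us either use convex duality or need two arguments, one for the sign of these matrices and one for their Hermiticity. In this paper we give a self-contained proof with a single argument. We take the perturbation that Barnett and Croke used for state discrimination and give it a complex step, directed along a square root of the value that violates the condition. Every violating vector then yields an explicit profitable deviation, with no use of duality, eigenvectors or complementary slackness.
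\end{abstract}

\section{Introduction}
In a strategic game, the payoff of each player depends on the choices of all, and an equilibrium is a way of playing that nobody can improve on alone. Nash~\cite{Nas51} considered players who randomize independently. Aumann~\cite{Aum74} let a referee send them correlated private recommendations. The resulting correlated equilibria are described by linear inequalities, and each inequality is necessary for a plain reason: if it fails, it names a profitable deviation.

In the quantum model of Zhang~\cite{Zha10}, the referee distributes a quantum state, and a player may apply any quantum operation to her share before it is measured. The stable states are called quantum correlated equilibria (QCE); see~\cite{LPSV23,Sar26} for recent work relating them to learning. Wei and Zhang characterized them as follows. Here $a_{ij}$ is the payoff of the player under consideration when she plays $i\in[m]$ and the others jointly play $j\in[n]$, and $\rho^{i_1i_2}_{j_1j_2}=\bra{i_1,j_1}\rho\ket{i_2,j_2}$.

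\begin{Thm}[Wei and Zhang~\cite{WZ11}]\label{thm: main}
In any finite strategic game, a state $\rho$ is a QCE if and only if the matrices of every player satisfy
\begin{equation}\label{eq: condition}
B_i := \Big[\sum_j\rho^{i_1i_2}_{jj}(a_{ij}-a_{i_1j})\Big]_{i_1i_2} \preceq 0, \qquad \forall i\in [m].
\end{equation}
\end{Thm}

The work lies in necessity. Since $B_i$ is not Hermitian in general, Eq.~\eqref{eq: condition} asserts both a symmetry and a sign. Wei and Zhang gave two proofs. One rests on strong duality for semidefinite programs. The other obtains the symmetry from a two-dimensional unitary, and then the sign from a measurement whose entries are defined recursively.

Theorem~\ref{thm: main} is also an instance of the conditions of Holevo~\cite{Hol73} and Yuen, Kennedy and Lax~\cite{YKL75} for a measurement to be optimal, so a new proof should be compared with that literature too. Derivations by convex optimization appear in~\cite{EMV03,CGW18}. The simplest proof we know, and the closest to ours, is due to Barnett and Croke~\cite{BC09}. In the present notation it has two stages.
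\begin{enumerate}
\item Pass to the Hermitian parts $G_i=(B_i+B_i^\dag)/2$. If some $G_i$ has a positive eigenvalue, perturb the measurement along the eigenvector by a small real step. This proves $G_i\preceq0$.
\item Observe that $\sum_i\tr(G_iM_i)=0$ for the optimal measurement $\{M_i\}$. Deduce the complementary slackness relations $G_iM_i=0$, and sum them to prove $B_i=G_i$.
\end{enumerate}
Tyson~\cite{Tys09} points out, citing Holevo~\cite{Hol74}, that the first stage already gives a criterion for optimality. That criterion concerns only $G_i$, and a further argument is still needed to reach Eq.~\eqref{eq: condition}.

In this paper we remove the Hermitian parts, the eigenvector and the whole second stage. What replaces them is one fact about numbers: \emph{a complex number outside $(-\infty,0]$ has a square root with positive real part.} We apply this to a violating value $\bra{\psi}B_i\ket{\psi}$ and step in the direction of the root. The positivity of its real part makes the deviation legal and also makes it profitable. Thus, as in the classical case, every violated inequality names a profitable deviation.

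For a real step, our deviation is that of Barnett and Croke, written as a channel. The complex step and its direction are what we add. (A disc of complex parameters serves a similar purpose in a textbook proof that a functional with $\|\varphi\|=\varphi(1)$ on a unital $C^*$-algebra is positive.) Our proof of sufficiency is the usual one~\cite{BC09,WZ11}, applied directly to the channel.

Section~\ref{sec: pre} fixes the model, and Section~\ref{sec: proof} contains the entire proof of Theorem~\ref{thm: main}. Section~\ref{sec: lb} reads off a lower bound for the gain when payoffs lie in $[0,1]$, and Section~\ref{sec: open} raises two questions.

\section{Definitions and notation}\label{sec: pre}
Let $[m]=\{1,\ldots,m\}$. As in~\cite{WZ11}, $B\preceq0$ means that $\bra{\psi}B\ket{\psi}\in(-\infty,0]$ for every complex vector $\ket{\psi}$. Over $\mathbb C$ this is the same as being Hermitian with no positive eigenvalue.

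We use two basic facts about completely positive trace preserving (CPTP) maps~\cite{NC00}. Such a map is linear, preserves the trace and preserves the relation $X\preceq0$. Also, $X\mapsto KXK^\dag+LXL^\dag$ is CPTP whenever $K^\dag K+L^\dag L=I$.

A finite strategic game has finitely many players. Player $t$ has a finite strategy set $S_t$ and a real payoff function $u_t$ on $S=\prod_t S_t$. In the quantum game she holds a space $H_t$ with orthonormal basis $S_t$, and a density matrix $\rho$ on $\bigotimes_t H_t$ pays her $u_t(\rho)=\sum_{s\in S}\bra{s}\rho\ket{s}\,u_t(s)$.

\begin{Def}
The state $\rho$ is a \emph{quantum correlated equilibrium} if, for every player $t$ and every CPTP map $\Phi$ on $H_t$,
\[
\gain(\Phi):=u_t\big((\Phi\otimes\id)(\rho)\big)-u_t(\rho)\le0 .
\]
\end{Def}

Both this definition and Eq.~\eqref{eq: condition} treat the players separately, so we fix one player from now on. The indices $i,k\in[m]$ run over her strategies, and $j\in[n]$ runs over the joint strategies of the others. Write $\rho=\sum_{j_1,j_2}\rho_{j_1j_2}\otimes\ket{j_1}\bra{j_2}$ with $m\times m$ blocks $\rho_{j_1j_2}$, and put
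\[
A_k=\sum_j a_{kj}\,\rho_{jj}.
\]
Each $A_k$ is Hermitian. Read row by row, the definition of $B_i$ says that
\begin{equation}\label{eq: rows}
\bra{k}B_i=\bra{k}(A_i-A_k).
\end{equation}

\section{Proof of the characterization}\label{sec: proof}
We begin with a formula for the gain. It contains a free matrix $C$, and the two directions of the theorem use two choices of $C$.

\begin{Lem}\label{lem: gain}
For every CPTP map $\Phi$ and every $m\times m$ matrix $C$,
\[
\gain(\Phi)=\sum_k\bra{k}\,(\Phi-\id)(A_k-C)\,\ket{k}.
\]
\end{Lem}
\begin{proof}
After $\Phi$ is applied, the outcome $(k,j)$ has probability $\bra{k}\Phi(\rho_{jj})\ket{k}$, so the payoff is $\sum_k\bra{k}\Phi(A_k)\ket{k}$. This gives the formula for $C=0$. The terms involving $C$ add up to $\tr C-\tr\Phi(C)=0$.
\end{proof}

\begin{Thm}\label{thm: sufficient}
If $B_i\preceq0$ for all $i$, then $\gain(\Phi)\le0$ for every CPTP map $\Phi$.
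\end{Thm}
\begin{proof}
Take $C=\sum_k\ket{k}\bra{k}A_k$. By Eq.~\eqref{eq: rows}, $A_i-C=B_i$ and $\bra{i}B_i\ket{i}=0$ for all $i$. Hence $\gain(\Phi)=\sum_i\bra{i}\Phi(B_i)\ket{i}\le0$.
\end{proof}

\begin{Thm}\label{thm: necessary}
If $b=\bra{\psi}B_i\ket{\psi}\notin(-\infty,0]$ for some $i$ and some unit vector $\ket{\psi}$, then some CPTP map has positive gain.
\end{Thm}
\begin{proof}
Let $P=\ket{\psi}\bra{\psi}$. For $z\in\mathbb C$ with $\gamma:=2\re z-|z|^2\ge0$, define
\begin{equation}\label{eq: deviation}
\Phi_z(X)=(I-zP)X(I-\bar zP)+\gamma\,\ket{i}\bra{\psi}X\ket{\psi}\bra{i}.
\end{equation}
This map is CPTP because $(I-\bar zP)(I-zP)+\gamma P=I$. In words, the player passes her share through the filter $I-zP$, and plays $i$ if it is rejected.

Apply Lemma~\ref{lem: gain} with $C=A_i$. The last term of Eq.~\eqref{eq: deviation} contributes nothing, since it only affects the summand $k=i$, where $A_k-C=0$. By Eq.~\eqref{eq: rows},
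\[
\sum_k\bra{k}(A_i-A_k)P\ket{k}=\tr(B_iP)=b,
\qquad\text{and by conjugation}\qquad
\sum_k\bra{k}P(A_i-A_k)\ket{k}=\bar b .
\]
Expanding the first term of Eq.~\eqref{eq: deviation} therefore gives
\begin{equation}\label{eq: quadratic}
\gain(\Phi_z)=2\re(\bar zb)+c\,|z|^2,
\qquad\text{where } c=\sum_k\bra{k}P(A_k-A_i)P\ket{k}\in\mathbb R .
\end{equation}
Since $b\notin(-\infty,0]$, we can write $b=w^2$ with $\re w>0$. Take $z=\varepsilon w$ with $\varepsilon>0$. Then $\bar zb=\varepsilon|b|w$, so
\begin{equation}\label{eq: final}
\gamma=\varepsilon\,\big(2\re w-\varepsilon|b|\big),
\qquad
\gain(\Phi_z)=\varepsilon|b|\,\big(2\re w+\varepsilon c\big).
\end{equation}
Both are positive when $\varepsilon$ is small enough.
\end{proof}

Theorems~\ref{thm: sufficient} and~\ref{thm: necessary}, applied to each player, prove Theorem~\ref{thm: main}.

\medskip
\noindent\textbf{Remark.} The saving over~\cite{BC09} does not come from the special form of our measurement. For arbitrary Hermitian matrices $A_k$ and an arbitrary POVM $\{M_k\}$, put $B_i=\sum_kM_k(A_i-A_k)$. Replacing $M_k$ by $(I-\bar zP)M_k(I-zP)+\delta_{ki}\gamma P$ changes $\sum_k\tr(M_kA_k)$ by $2\re(\bar zb)+c|z|^2$, by the same computation with $\tr(M_kX)$ in place of $\bra{k}X\ket{k}$. The same choice of $z$ thus proves the necessity of the Holevo--Yuen--Kennedy--Lax conditions, Hermiticity included, in finite dimension and for finitely many outcomes.

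\section{A lower bound for the gain}\label{sec: lb}
When the payoffs are normalized, the step can be given in closed form. Tyson~\cite{Tys09} made the real perturbation quantitative in a similar way, obtaining a bound in terms of the Hermitian parts $G_i$.

\begin{Thm}\label{thm: lb}
Suppose that all $a_{kj}$ lie in $[0,1]$, and let $i$, $\ket{\psi}$ and $b$ be as in Theorem~\ref{thm: necessary}. For $z=(b+|b|)/2$, the map $\Phi_z$ is CPTP and $\gain(\Phi_z)\ge|z|^2>0$.
\end{Thm}
\begin{proof}
We have $B_i=\sum_jD_j\rho_{jj}$, where $D_j$ is diagonal with $k$-th entry $a_{ij}-a_{kj}\in[-1,1]$. So $|b|\le\sum_j\|\rho_{jj}\|\le\sum_j\tr\rho_{jj}=1$. Also each $\bra{\psi}A_k\ket{\psi}$ lies in $[0,1]$, so
\[
c=\sum_k|\langle k|\psi\rangle|^2\,\bra{\psi}(A_k-A_i)\ket{\psi}\ge-1 .
\]
Choose $\varepsilon=\re w$, which gives $z=w\re w=(b+|b|)/2\neq0$. Then Eq.~\eqref{eq: final} reads $\gamma=\varepsilon^2(2-|b|)>0$ and $\gain(\Phi_z)=(2+c)|z|^2\ge|z|^2$.
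\end{proof}

The following example shows that a real step cannot exploit every violating vector. Let $m=2$, $n=1$, $a_{11}=1$ and $a_{21}=0$. Take $i=2$ and
\[
\rho=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
\ket{\psi}=\frac1{\sqrt2}\begin{bmatrix}1\\ \sqrt{-1}\end{bmatrix}.
\]
Then $b=-(1+\sqrt{-1})/4$ and $c=1/4$. The legal real steps are $z\in[0,2]$, and by Eq.~\eqref{eq: quadratic} they gain $-z/2+z^2/4\le0$. The legal complex step $z=1-\sqrt{-1}$ gains $1/2$, which is the most that any deviation can gain here.

\section{Open problems}\label{sec: open}
We have not addressed the following two questions.
\begin{enumerate}
\item For payoffs in $[0,1]$, what is the largest gain that can be guaranteed from the number $b$ alone? We do not claim that Theorem~\ref{thm: lb} is tight.
\item Tyson~\cite{Tys09} iterates real steps to approach an optimal measurement. Do complex steps give a better rate of convergence?
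\end{enumerate}

\end{document}
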